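\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Rank histograms of cubic observables]{Rank histograms of cubic
observables characterise the reliability of affinely independent ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

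\begin{abstract}
A reliable ensemble forecasting system has a flat rank histogram, and flatness
can be tested under serial dependence, but a flat histogram does not imply
reliability. This paper establishes a converse. Reliability is understood as
exchangeability of the verification with the unlabelled ensemble members. If
these points are almost surely affinely independent, as is typical for spatial
fields, then the system is reliable if and only if every polynomial of degree
at most three in the forecast variables has a flat rank histogram. The
polynomials do not depend on the forecast, no stratification is involved, and
one bin of the histogram is enough. The result rests on an inversion formula
which recovers the departure from reliability from the histograms. Degree three
is optimal: in every finite dimension there is an unreliable system for which
all quadratic polynomials have flat histograms, whatever the ensemble size. For
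scalar ensembles with $K-1$ members and no ties, the degree required lies
between $K+1$ and $2K-1$. Finally, for stationary ergodic data and any lead
time, we obtain a $\chi^2$~test from the single histogram of a randomly drawn
cubic polynomial, supplemented with auxiliary noise. Against any given
unreliable system, this test is consistent with probability one.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An ensemble forecast consists of several scenarios $X_1,\ldots,X_{K-1}$ for a
future quantity $Y$, the verification. Users of such a forecast need to know
whether reality behaves like one further scenario. If it does, that is, if $Y$
and the members are exchangeable, the forecasting system is called
\emph{reliable} \citep{BK11}. The usual diagnostic is the rank histogram
\citep{And96}, which records how often $Y$ takes each of its $K$ possible
positions among the members. Reliability makes all positions equally likely.

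Two obstacles stand between a rank histogram and a verdict on reliability. The
first is that successive ranks are dependent. This was addressed by
\citet{Bro18}, who observed that in a reliable system each rank is independent
of all ranks known at forecast time, and derived a $\chi^2$~test of flatness
for arbitrary lead times. The second is that the histogram of an unreliable
system can be exactly flat, because errors made in different forecast
situations cancel \citep{Ham01}. No amount of data helps in that case.
\citet{DB25} show that such cancellation occurs in simple Gaussian models and
argue that it is plausible in operational forecasts.

One remedy is to compute separate histograms for different forecast situations
\citep{SBK12,BB20}, but errors can still cancel within a stratum. Another is to
apply a real function $f$ to the verification and to each member, and to rank
the results. For multivariate forecasts some reduction of this kind is needed
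in any case \citep{GSGHJ08,TSH16}. We call $f$ an \emph{observable};
\citet{AZG24} call it a simple pre--rank function and recommend using several.
Every observable of a reliable system has a flat histogram. The question is
whether some family of observables is rich enough for the converse to hold.

If there were only one forecast situation, linear observables would do, by the
theorem of \citet{CW36}. When the forecast varies, however, each histogram is
an average over all situations, whereas reliability is a statement about each
of them. The completeness results known to us avoid this difficulty by letting
the function depend on the forecaster's information. \citet{LCHP23} use
distances to data--dependent reference points, and \citet[Thm.~6]{Mod23} use
the ratio of the true conditional density to the forecast density. For
functions that do not depend on the forecast, \citet{CGOST22} show that
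flatness for \emph{all} of them forces the average forecast distribution to be
correct. This is much weaker than reliability.

In the present paper, we show that a fixed finite--dimensional family of
observables suffices. If the verification and the members are affinely
independent, then the system is reliable precisely when all cubic polynomials
have flat rank histograms (Theorem~\ref{thm:main}). The degree depends neither
on the dimension nor on the ensemble size, and no moments or densities are
required. In fact the histograms determine the entire departure from
reliability through an inversion formula (Theorem~\ref{thm:inv}). Quadratic
polynomials, which include spatial means, variances and energies, are not
enough. In low dimensions, where affine independence is impossible, polynomials
of higher degree take over, and for scalars without ties we determine the
necessary degree up to a factor of two (Theorem~\ref{thm:sharp}). For
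stationary ergodic data, these results turn the test of \citet{Bro18} into a
consistent test of reliability (Theorem~\ref{thm:test}).

The basic idea is to regard the histogram as a function of $f$ and to take its
Fourier transform. Each configuration of verification and members then
contributes only at frequencies which are linear combinations of point masses
at those points. Affinely independent point masses can be recovered from their
moments up to order three, so different configurations cannot cancel. This last
fact is classical; it underlies Prony's method and Jennrich's uniqueness
theorem for tensor decompositions \citep[see][]{Har70}. Two further precursors
should be mentioned. For distinct points in a finite state space, with all
orderings admitted, a converse can be read off from the random utility theorem
of \citet{Fal78}. The use of analyticity to pass from a family of conditions to
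one chosen at random is due to \citet{Bie90}.

\section{The rank histogram revisited}
\label{sec:revisited}

We begin by fixing notation and recalling why reliability implies flatness. Let
$K\ge2$, and let $Y,X_1,\ldots,X_{K-1}$ be random points in $\R^d$. Their joint
distribution is that of a forecast case drawn from the archive; time will enter
only in Section~\ref{sec:test}. Unless stated otherwise, $d$ is finite. If
$d=\infty$, points are real sequences, and a polynomial is understood to
involve finitely many coordinates. ``Cubic'' always means of degree at most
three.

Since ranks ignore the labels of the members, we assume throughout that the
members have been put in uniformly random order. For $1\le m\le K-1$, we call
the ensemble \emph{reliable of order $m$} if $(Y,X_1,\ldots,X_m)$ is
exchangeable, and \emph{reliable} if this holds with $m=K-1$. Reliability thus
says that, given the $K$ points without their labels, each is equally likely to
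be the verification.

If $S$ is a further random variable, the ensemble is \emph{reliable given $S$}
if exchangeability holds conditionally on $S$. This is the same as reliability
of the augmented points $(S,Y),(S,X_1),\ldots,(S,X_{K-1})$, so it needs no
separate theory. Suppose in particular that, given $S$ and $Y$, the members are
independent draws from a latent distribution $\mu$ determined by $S$. Then
reliability given $S$ means $\P(Y\in\cdot\mid S)=\mu$, which is the null
hypothesis of \citet{Bro18}.

For a measurable $f:\R^d\to\R$, let $R_f\in\{1,\ldots,K\}$ be the rank of
$f(Y)$ among $f(Y),f(X_1),\ldots,f(X_{K-1})$. Ties are broken by independent
uniform variables attached to the $K$ points. The histogram of $f$ is
\emph{flat} if $R_f$ is uniformly distributed. For a function $w$ on
$\{1,\ldots,K\}$, put
\[
H_w(f)=\E\,w(R_f),\qquad \bar w=\frac1K\sum_{k=1}^K w(k).
\]
If $\bar w=0$, then $w$ is a \emph{contrast} \citep{JP08}. The \emph{degree} of
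$w$ is the degree of its interpolating polynomial. The linear and the parabolic
U--shaped contrast have degrees one and two. The degree equals $K-1$ precisely
if $\sum_k(-1)^k\binom{K-1}{k-1}w(k)\ne0$. This is the case for the indicator
of any single bin, and for the indicator of $\{1,\ldots,j\}$ with $1\le j<K$.

Let $p_j(f)$ be the probability that $f$ places $Y$ above all of
$X_1,\ldots,X_j$. Counting the sets of $j$ members below $Y$ gives
\begin{equation}\label{eq:binom}
\E\binom{R_f-1}{j}=\binom{K-1}{j}p_j(f).
\end{equation}
A uniform rank corresponds to $p_j(f)=1/(j+1)$ for all $j\le K-1$. Reliability
of order $m$ yields these values for $j\le m$. It therefore implies
$H_w(f)=\bar w$ for every $f$ and every $w$ of degree at most $m$.

Finally, we call points $z_0,\ldots,z_m$ \emph{$r$--independent}, where
$r\ge1$, if there are polynomials $\ell_0,\ldots,\ell_m$ of degree at most $r$
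with $\ell_i(z_j)=\delta_{ij}$. For $r=1$ this is affine independence. Any
$m+1$ distinct points are $m$--independent, since $\ell_i$ can be taken to be a
product of $m$ affine functions. Points with a joint density are almost surely
$r$--independent as soon as $\binom{d+r}{d}\ge m+1$, because some minor of
order $m+1$ of the matrix of monomials evaluated at the points is then a
nonzero polynomial. In particular, $K$ points with a joint density are almost
surely affinely independent if $d\ge K-1$.

\section{Recovering reliability from rank histograms}
\label{sec:main}

Fix $r\ge1$, and let $V$ be the space of polynomials of degree at most $2r+1$
without constant term (constants do not affect ranks). For finite $d$, we equip
$V$ with Lebesgue measure on the coefficients. Our main result is the
following.

\begin{theorem}\label{thm:main}
Let $1\le d\le\infty$, and let $w$ have degree $m\in\{1,\ldots,K-1\}$. Suppose
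that $Y,X_1,\ldots,X_m$ are almost surely $r$--independent. Then the following
are equivalent:
\begin{enumerate}
\item[(a)] The ensemble is reliable of order $m$.
\item[(b)] $H_w(f)=\bar w$ for every polynomial $f$ of degree at most $2r+1$.
\end{enumerate}
If $d<\infty$, they are also equivalent to:
\begin{enumerate}
\item[(c)] $H_w$ is constant almost everywhere on $V$.
\end{enumerate}
In particular, if $Y,X_1,\ldots,X_{K-1}$ are almost surely affinely
independent, then the ensemble is reliable if and only if every cubic
polynomial has a flat rank histogram.
\end{theorem}

Taking for $w$ the indicator of the last bin, we see that it is enough to
record how often $f(Y)$ exceeds the values of all members. The theorem also
identifies what the common contrasts can detect: as $f$ varies, the linear
contrast examines exactly the exchangeability of $Y$ with one member, and the
U--shaped contrast that with two members.

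The theorem is a consequence of an identity which holds without any assumption
on the distribution. Let $d<\infty$, and let $G\subset(\R^d)^{m+1}$ be the set
of $r$--independent tuples. This set is open and invariant under permutations.
For a function $\phi(z_0,\ldots,z_m)$, write $\bar\phi$ for its average over
all permutations of the arguments. Compactly supported functions are always
extended by zero.

\begin{theorem}[Inversion formula]\label{thm:inv}
Let $d<\infty$ and let $w$ have degree $m\in\{1,\ldots,K-1\}$. For every real
$\phi\in C_c^\infty(G)$ there is a real Schwartz function $\omega$ on $V$ with
$\int\omega(f)\dd f=0$ such that, for every ensemble with $K-1$ members,
\begin{equation}\label{eq:inv}
\E\,\phi(Y,X_1,\ldots,X_m)-\E\,\bar\phi(Y,X_1,\ldots,X_m)
=\int_V\omega(f)H_w(f)\dd f.
\end{equation}
\end{theorem}

As $\omega$ does not depend on the distribution, the formula applies equally to
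the empirical distribution of a finite archive. It also shows that the left
hand side is at most $\|\omega\|_{L^1}\sup_{f\in V}|H_w(f)-\bar w|$ in modulus.

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:inv}]
We saw in Section~\ref{sec:revisited} that (a) implies (b), and (b) clearly
implies (c). Let $P$ be the law of $(Y,X_1,\ldots,X_m)$ and $\bar P$ its
average over permutations. If $d<\infty$ and (c) holds, the right hand side of
Equation~\eqref{eq:inv} vanishes. Hence $\int\phi\dd P=\int\phi\dd\bar P$ for
all $\phi\in C_c^\infty(G)$, so that $P$ and $\bar P$ agree on $G$. Up to here
we have not used $r$--independence. That assumption gives $P(G)=\bar P(G)=1$,
and thus $P=\bar P$.

Now let $d=\infty$ and assume (b). Let $G_e$ be the set of tuples whose
projections to the first $e$ coordinates are $r$--independent. If $A$ is an
event involving only these coordinates, the argument just given, applied to the
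projected ensemble, yields $P(A\cap G_e)=\bar P(A\cap G_e)$. The sets $G_e$
increase to a set of full measure under both $P$ and $\bar P$. Letting
$e\to\infty$ with $A$ fixed, we find that $P=\bar P$ on cylinder sets, and
hence on all Borel sets.
\end{proof}

We turn to the inversion formula. Let $\Xi$ be the space of linear functionals
on the polynomials of degree at most $2r+1$ which annihilate constants; this is
the dual of $V$. Let
\[
C=\{c\in\R^{m+1}: c_0+\cdots+c_m=0\},\qquad
C^*=\{c\in C: c_0c_1\cdots c_m\ne0\},
\]
and define
\[
T:(\R^d)^{m+1}\times C\to\Xi,\qquad T(z,c)(f)=\sum_{i=0}^m c_if(z_i).
\]
A function of $(z,c)$ will be called \emph{symmetric} if it is unchanged when
the pairs $(z_i,c_i)$ are permuted. The map $T$ is symmetric. The next lemma
says that on $G\times C^*$ it loses nothing except the order of the pairs. This
is where the degree $2r+1$ is needed. The proof is given in
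Appendix~\ref{apx:moments}.

\begin{lemma}\label{lem:factor}
For every symmetric $\psi\in C_c^\infty(G\times C^*)$ there is a
$\theta\in C_c^\infty(\Xi)$ such that $\theta\circ T=\psi$ on the whole of
$(\R^d)^{m+1}\times C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
\emph{Step 1: The kernel.}
Since the members are in random order, we may assume that $\phi$ is invariant
under permutations of $z_1,\ldots,z_m$. Let $\phi_i$ be $\phi$ with the
arguments $z_0$ and $z_i$ interchanged, so that $\phi_0=\phi$ and
$\bar\phi=\frac1{m+1}\sum_{i=0}^m\phi_i$.

On $C$ we use the measure $\mathrm dc=\mathrm dc_1\cdots\mathrm dc_m$.
Permutations act on $C$ as linear maps of finite order, so they preserve this
measure. Choose a permutation invariant $\eta\in C_c^\infty(C^*)$ with
$\eta\ge0$ and $\eta\not\equiv0$. The matrix $\int c_ic_j\eta\dd c$ is
invariant under permutations of the indices, its rows sum to zero, and its
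diagonal is positive. After rescaling $\eta$ we therefore have
\begin{equation}\label{eq:eta}
\int_C c_ic_j\,\eta(c)\dd c=\delta_{ij}-\frac1{m+1}.
\end{equation}
The function
\[
\psi(z,c)=\eta(c)\,c_0c_1\cdots c_m\sum_{i=0}^m c_i\phi_i(z)
\]
is symmetric and belongs to $C_c^\infty(G\times C^*)$. Take $\theta$ from
Lemma~\ref{lem:factor}. By Fourier inversion, there is a Schwartz function
$\omega_0$ on $V$ with
$\theta(\xi)=\int\omega_0(f)\mathrm e^{\ii\xi(f)}\dd f$ for all $\xi\in\Xi$.

\emph{Step 2: Products of signs.}
We claim that for all $z_0,\ldots,z_m\in\R^d$,
\begin{equation}\label{eq:signs}
\int_V\omega_0(f)\prod_{i=1}^j\sgn\bigl(f(z_i)-f(z_0)\bigr)\dd f
=\begin{cases}
0,&0\le j<m,\\
(\ii\pi)^{-m}(\phi-\bar\phi)(z),&j=m.
\end{cases}
\end{equation}
The Dirichlet integrals
\[
\frac1{\ii\pi}\int_{1/A<|u|<A}\mathrm e^{\ii ut}\,\frac{\mathrm du}{u}
=\frac2\pi\int_{1/A}^A\frac{\sin ut}{u}\dd u
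\]
are bounded uniformly in $A>1$ and $t\in\R$, and converge to $\sgn t$ as
$A\to\infty$. By dominated convergence and Fubini's theorem, the left hand side
of Equation~\eqref{eq:signs} equals
\[
\lim_{A\to\infty}(\ii\pi)^{-j}\int_{1/A<|c_1|,\ldots,|c_j|<A}
\theta\bigl(T(z,c)\bigr)\,\frac{\mathrm dc_1\cdots\mathrm dc_j}{c_1\cdots c_j},
\]
where $c_0=-(c_1+\cdots+c_j)$ and $c_i=0$ for $i>j$. Here
$\theta(T(z,c))=\psi(z,c)$. If $j<m$, this vanishes because $c_m=0$. If $j=m$,
the integral equals, for large $A$,
\[
\sum_{i=0}^m\phi_i(z)\int_C c_0c_i\,\eta(c)\dd c=\phi(z)-\bar\phi(z)
\]
by Equation~\eqref{eq:eta}. This proves the claim. The case $j=0$ reads
$\int\omega_0\dd f=0$.

\emph{Step 3: From signs to ranks.}
Fix the values of $Y$, of the members and of the tie--breaking variables. Put
$s_j=1$ if $f$ places $X_j$ above $Y$, and $s_j=-1$ otherwise. Then
$R_f=\frac12(K+1-\sum_js_j)$. Since $w$ has degree $m$ and $s_j^2=1$,
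\[
w(R_f)=b\sum_{|J|=m}\prod_{j\in J}s_j+\sum_{|J|<m}b_J\prod_{j\in J}s_j ,
\]
where $J$ runs over subsets of $\{1,\ldots,K-1\}$, the $b_J$ are constants, and
$b\ne0$ is $m!(-2)^{-m}$ times the leading coefficient of $w$.

If $X_j\ne Y$, then $s_j=\sgn(f(X_j)-f(Y))$ for all $f$ outside a hyperplane.
If $X_j=Y$, then $s_j$ does not depend on $f$. By Equation~\eqref{eq:signs},
all terms with $|J|<m$ thus integrate to zero against $\omega_0$. So does a
term with $|J|=m$ if $X_j=Y$ for some $j\in J$. In that case the tuple
$(Y,(X_j)_{j\in J})$ lies outside $G$, so $\phi-\bar\phi$ vanishes there as
well. In all cases, therefore,
\[
\int_V\omega_0(f)\,w(R_f)\dd f
=b\,(\ii\pi)^{-m}\sum_{|J|=m}(\phi-\bar\phi)\bigl(Y,(X_j)_{j\in J}\bigr).
\]
We take expectations, using Fubini's theorem on the left and the random order
of the members on the right. This gives Equation~\eqref{eq:inv}, with $\omega$
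the real part of $(\ii\pi)^m\,b^{-1}\binom{K-1}{m}^{-1}\omega_0$.
\end{proof}

If $d$ is large but finite and $r=1$, it suffices in
Theorem~\ref{thm:main}(b) to use cubic polynomials in $m+1$ linear functionals
of the state. Indeed, by Fubini's theorem, for almost all
$a_0,\ldots,a_m\in\R^d$ the images of $Y,X_1,\ldots,X_m$ under
$x\mapsto(a_0\cdot x,\ldots,a_m\cdot x)$ are almost surely affinely
independent. By the theorem, these images are exchangeable. The characteristic
functions of $P$ and $\bar P$ thus agree at almost all $(a_0,\ldots,a_m)$, and
by continuity everywhere.

The theorem also applies to forecasts issued as distributions. Let $\mu$ be a
random probability measure on $\R^d$. The probability integral transform of an
observable $f$ is
\[
U_f=\mu\{x:f(x)<f(Y)\}+\tau\,\mu\{x:f(x)=f(Y)\},
\]
with $\tau$ an independent uniform variable on $[0,1]$. The property
$\P(Y\in\cdot\mid\mu)=\mu$ is known as auto--calibration \citep[see][]{GR23}.

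\begin{corollary}\label{cor:auto}
\textup{(i)} If $\mu$ almost surely has no atoms, then it is auto--calibrated
if and only if $U_f$ is uniform for every polynomial $f$.

\textup{(ii)} If $d=\infty$ and $\mu$ almost surely vanishes on all
finite--dimensional affine subspaces, then it is auto--calibrated if and only
if $U_f$ is uniform for every cubic polynomial $f$.
\end{corollary}

\begin{proof}
Auto--calibration makes $U_f$ uniform even conditionally on $\mu$. For the
converse, let $X_1,X_2,\ldots$ be independent draws from $\mu$, given
$(\mu,Y)$. Then $p_j(f)=\E U_f^j=1/(j+1)$, so the histogram of $f$ is flat for
every $K$. The points $Y,X_1,\ldots,X_{K-1}$ are almost surely distinct in
case~(i) and affinely independent in case~(ii). By Theorem~\ref{thm:main}, they
are exchangeable for every $K$. Interchanging $Y$ and $X_{j+1}$ gives
\[
\E\Bigl[h(Y)\prod_{i=1}^j\int g_i\dd\mu\Bigr]
=\E\Bigl[\int h\dd\mu\;\prod_{i=1}^j\int g_i\dd\mu\Bigr]
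\]
for all $j$ and all bounded measurable $h,g_1,\ldots,g_j$. The products form a
multiplicative class generating $\sigma(\mu)$, so the monotone class theorem
yields $\E(h(Y)\mid\mu)=\int h\dd\mu$.
\end{proof}

It remains to ask whether polynomials of smaller degree would do.

\begin{theorem}\label{thm:sharp}
\textup{(i)} For every finite $d$ there are a verification $Y$ and a latent
distribution $\mu$ on $\R^d$ with the following property. For every $K\ge2$, if
the members are drawn independently from $\mu$, the $K$ points have a joint
density and every polynomial of degree at most two has a flat rank histogram.
Yet the ensemble is not even reliable of order one.

\textup{(ii)} For $d=1$ and every $K\ge2$ there is an unreliable ensemble with
a joint density for which every polynomial of degree at most $K$ has a flat
rank histogram.
\end{theorem}

These systems are constructed in Examples~2 and~3 of
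Section~\ref{sec:examples}. For affinely independent points, the least degree
that characterises reliability is therefore exactly three, for all
$2\le K\le d+1$. For scalars without ties, Theorem~\ref{thm:main} applies with
$r=K-1$, so the least degree lies between $K+1$ and $2K-1$.

\section{A consistent test under serial dependence}
\label{sec:test}

In this section, we show that a single histogram is enough if its observable is
drawn at random. Auxiliary noise will serve two purposes. Extra coordinates
make the points affinely independent, so that scalar and discrete verifications
are covered, and a perturbation of the values of $f$ makes the histogram depend
analytically on $f$.

Let $W(n)=(Y(n),X_1(n),\ldots,X_{K-1}(n))$, $n\in\Z$, be the verifications and
ensembles, with values in $\R^d$, $d<\infty$. Following \citet{Bro18}, we let
$\cF_n$ be a filtration to which $W(n)$ is adapted, and $L\ge1$ the lead time.
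The null hypothesis is
\begin{equation}\label{eq:null}
\text{for every $n$, the tuple $W(n)$ is exchangeable given $\cF_{n-L}$.}
\end{equation}
It holds in particular if the $K$ points are independent draws from
$\P(Y(n)\in\cdot\mid\cF_{n-L})$. Let $S(n)\in\R^p$ be an
$\cF_{n-L}$--measurable vector of predictors, where $p=0$ is allowed, and let
$w^{(1)},\ldots,w^{(\kappa)}$ be contrasts which are orthonormal as vectors in
$\R^K$. The test consists of the following steps.
\begin{enumerate}
\item Draw a cubic polynomial $f$ on $\R^{p+d+K-1}$, independently of the data,
from any distribution with a density on the coefficients.
\item For $j=0,\ldots,K-1$ and each $n$, draw standard normal
$\zeta_j(n)\in\R^{K-1}$ and $\epsilon_j(n)\in\R$, independently of each other
and of everything else. With $X_0(n)=Y(n)$, put
$Q_j(n)=(S(n),X_j(n),\zeta_j(n))$.
\item Let $R(n)$ be the rank of the entry with $j=0$ among the numbers
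\begin{equation}\label{eq:scores}
f(Q_j(n))+(1+|Q_j(n)|)^3\epsilon_j(n),\qquad j=0,\ldots,K-1.
\end{equation}
\item With $\bZ(n)=\sqrt K\,(w^{(k)}(R(n)))_{k\le\kappa}$, form
$\bD_N=N^{-1/2}\sum_{n=1}^N\bZ(n)$ and
\[
\Upsilon_N=I+\frac1N\sum_{l=1}^{L-1}\sum_{n=1}^{N-l}
\bigl(\bZ(n)\bZ(n+l)^T+\bZ(n+l)\bZ(n)^T\bigr).
\]
\item Compare $t_N=\bD_N^T|\Upsilon_N|^{-1}\bD_N$ with the
$\chi^2_\kappa$~distribution.
\end{enumerate}
Here $|\Upsilon_N|$ is obtained by replacing the eigenvalues of $\Upsilon_N$
with their moduli, and $t_N=\infty$ if $\Upsilon_N$ is singular. Apart from
this precaution, which keeps $t_N$ from becoming negative, the last two steps
are the test of \citet{Bro18}.

\begin{theorem}\label{thm:test}
Suppose that $(S(n),W(n))_{n\in\Z}$ is stationary and ergodic.
\begin{enumerate}
\item[(i)] Under hypothesis~\eqref{eq:null}, $t_N$ converges in distribution to
$\chi^2_\kappa$ for every $f$.
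\item[(ii)] Suppose that the ensemble $W(0)$ is not reliable given $S(0)$, and
that one of the contrasts has degree $K-1$, as is automatic if $\kappa=K-1$.
Then $t_N\to\infty$ in probability for Lebesgue almost every $f$.
\end{enumerate}
Both statements remain true if the test is computed with
$\cF_{n-L}$--measurable $S'(n)$ in place of $S(n)$, provided that
$S'(n)-S(n)\to0$ in probability.
\end{theorem}

\begin{proof}
Part~(i) and the final assertion are proved in Appendix~\ref{apx:clt}. For
part~(ii), let $w$ be a contrast of degree $K-1$ used in the test, and put
$\tilde H(f)=\E\,w(R(0))$. We drop the time index, and write
$\sigma_j=(1+|Q_j|)^3$ and $\rho$ for the standard normal density. If $R(u)$
denotes the rank of $\sigma_0u_0$ among the $\sigma_ju_j$, then
\[
\tilde H(f)=\E\int_{\R^K}w(R(u))\prod_{j=0}^{K-1}
\rho\bigl(u_j-f(Q_j)/\sigma_j\bigr)\dd u.
\]
Now $|f(Q_j)|/\sigma_j$ is at most the sum of the moduli of the coefficients of
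$f$, even if these are complex. For coefficients in a bounded set, the
integrand is thus dominated by $A\exp(A|u|-|u|^2/2)$ for some constant $A$.
Hence $\tilde H$ is an entire function of the coefficients.

Suppose that $\tilde H$ vanishes identically. The points $Q_0,\ldots,Q_{K-1}$
are almost surely affinely independent, since already the $\zeta_j$ are. In
particular they are distinct, so by Fubini's theorem almost every $f$ separates
them almost surely. For such $f$, dominated convergence gives
\[
H_w(f)=\lim_{\lambda\to\infty}\tilde H(\lambda f)=0,
\]
where $H_w$ refers to the points $Q_j$. By Theorem~\ref{thm:main}(c), these
points are exchangeable. But then $W(0)$ is reliable given $S(0)$, contrary to
assumption.

The real zeros of $\tilde H$ therefore form a null set. For $f$ outside this
set, the ergodic theorem gives $N^{-1/2}\bD_N\to\E\bZ(0)\ne0$ almost surely.
(The ranks are ergodic, being a function of an ergodic sequence and an
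independent i.i.d.\ sequence.) Since $|\bZ(n)|^2\le K$, the norm of
$\Upsilon_N$ is at most $2LK$. Hence $t_N\ge|\bD_N|^2/(2LK)\to\infty$.
\end{proof}

Because no regularity is required of $S(n)$, it may encode the entire past.
Suppose that $\cF_n$ is generated by the $W(j)$ with $j\le n$. Take sets
$A_1,A_2,\ldots$ generating the Borel sets of $(\R^d)^K$, and an enumeration
$\iota$ of the pairs $(l,i)$ with $l\ge0$ and $i\ge1$ by the positive integers.
The scalar
\[
S(n)=\sum_{l,i}3^{-\iota(l,i)}\,\one\{W(n-L-l)\in A_i\}
\]
generates $\cF_{n-L}$. Omitting the terms with $n-L-l<1$ gives an admissible
$S'(n)$ which is a function of the archive. With this choice and $\kappa=K-1$,
every stationary ergodic violation of hypothesis~\eqref{eq:null} is detected
for almost every $f$. The exceptional set of polynomials may depend on the
violation.

\section{Examples}
\label{sec:examples}

We discuss three examples. The first shows how a nonlinear observable undoes
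the cancellation in an ordinary rank histogram. The other two prove
Theorem~\ref{thm:sharp}.

\subsection*{Example 1: Autoregressive process}
Let $Y(n)$ be a centred stationary Gaussian autoregressive process of order
one, with coefficient $\alpha\in(0,1)$ and variance $v$. Consider the
persistence ensemble
\[
X_j(n)=Y(n-L)+s\,\xi_j(n),\qquad s^2=2v(1-\alpha^L),
\]
with independent standard normal $\xi_j(n)$. The variables $Y(n)-Y(n-L)$ and
$s\xi_j(n)$, $j<K$, are independent and identically distributed, so the
ordinary rank histogram is exactly flat. Now take $f(x)=x^2$. The variables
$Y-X_1$ and $Y+X_1$ have variances $2s^2$ and $4v$ and covariance $-s^2$. The
formula for Gaussian quadrant probabilities gives
\[
p_1(f)=\P\bigl((Y-X_1)(Y+X_1)>0\bigr)
=\frac12-\frac1\pi\arcsin\frac{\sqrt{1-\alpha^L}}2 .
\]
For $\alpha=0.95$ and $L=10$, the values used by \citet{Bro18}, this is about
$0.397$. The linear contrast of this histogram thus reveals that the ensemble
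is unreliable.

\subsection*{Example 2: A system that deceives all quadratic observables}
The mechanism is already visible for $d=1$ and $K=2$. Let $(Y,X_1)$ equal
$(1,-1)$ or $(-2,2)$ with equal probability. For $f(x)=ax^2+bx$, the difference
$f(Y)-f(X_1)$ is $2b$ or $-4b$, so the histogram is flat. For $f(x)=x^3-2x$,
the verification always has rank one. We now construct a smooth system which
works for all $K$ at once.

Let $b_1,b_2\in C_c^\infty(\R^d)$ be linearly independent, with vanishing
moments of orders zero and one; Laplacians of bump functions will do. Put
\[
\chi(y,x)=b_1(y)b_2(x)-b_2(y)b_1(x),\qquad
\nu(y,x)=\dv_x\bigl[(y-x)\chi(y,x)\bigr].
\]
We need three properties of $\nu$. Firstly, expanding the divergence gives a
finite sum
\begin{equation}\label{eq:finite}
\nu(y,x)=\sum_{a=1}^M\alpha_a(y)\beta_a(x),
\end{equation}
in which each $\alpha_a$ is of the form $\pm b_i(y)$ or $\pm y_kb_i(y)$ and
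each $\beta_a$ is of the form $\dv(xb_i)$ or $\partial_kb_i$. All of these are
smooth, compactly supported and have integral zero.

Secondly, $\nu$ is not symmetric. In the coordinates $v=y-x$ and $(y+x)/2$, the
antisymmetry of $\chi$ gives
\[
\nu(y,x)-\nu(x,y)=-2\,(v\cdot\nabla_v\chi+d\,\chi).
\]
If this vanished, $\chi$ would be homogeneous of degree $-d$ in $v$, which is
impossible for a nonzero smooth function of compact support.

Thirdly, if $f$ is nonconstant and of degree at most two, and $\Phi$ is bounded
and measurable, then
\begin{equation}\label{eq:blind}
\iint\nu(y,x)\,\one\{f(x)<f(y)\}\,\Phi(f(y))\dd x\dd y=0.
\end{equation}
The left hand side is the integral of $\Phi$ against a finite signed measure,
so we may assume that $\Phi$ is also Lipschitz. Write $u=f(y)-f(x)$, and let
$q$ be the homogeneous quadratic part of $f$. Taylor's formula reads
$(y-x)\cdot\nabla f(x)=u-q(y-x)$. Let $h$ be a smooth even probability density
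with compact support, and $h_\varepsilon(u)=h(u/\varepsilon)/\varepsilon$.
Replace the indicator in Equation~\eqref{eq:blind} with
$\int_{-\infty}^uh_\varepsilon$; since $\{u=0\}$ is a null set, the error tends
to zero with $\varepsilon$. Integrating by parts in $x$, we obtain
\[
\iint\chi\,h_\varepsilon(u)\,u\,\Phi(f(y))\dd x\dd y
-\iint\chi\,h_\varepsilon(u)\,q(y-x)\,\Phi(f(y))\dd x\dd y.
\]
In the second integral, $\chi$ is antisymmetric in $(y,x)$ while
$h_\varepsilon(u)q(y-x)$ is symmetric. We may therefore replace $\Phi(f(y))$
with $\frac12(\Phi(f(y))-\Phi(f(x)))$. Both integrands are now bounded by a
constant times $|\chi|\,|u|\,h_\varepsilon(u)$. Since $|u|h_\varepsilon(u)$ is
uniformly bounded and tends to zero pointwise, Equation~\eqref{eq:blind}
follows.

We can now define the forecasting system. Let $t$ be uniformly distributed on a
small open cube around the origin in $\R^M$, and let $g$ be a smooth function
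with compact support in this cube and $\E g(t)\ne0$. With $\rho$ the standard
normal density on $\R^d$, define
\[
\mu_t=\rho+\sum_at_a\beta_a,\qquad
\mu_t^*=\mu_t+\sum_a\partial_ag(t)\,\alpha_a .
\]
If the cube is small enough and $g$ is multiplied by a small constant, these
are positive probability densities. Given $t$, we draw $Y$ from $\mu^*_t$ and,
independently, each member from $\mu_t$.

Let $f$ be nonconstant and of degree at most two, and put
$F_t(s)=\int_{\{f<s\}}\mu_t\dd x$. This is continuous in $s$ and affine in $t$.
For $j\ge1$, integration by parts in $t$ and Equation~\eqref{eq:finite} give
\begin{align*}
p_j(f)-\frac1{j+1}
&=\sum_a\E\Bigl[\partial_ag(t)\int\alpha_a(y)F_t(f(y))^j\dd y\Bigr]\\
&=-\E\Bigl[g(t)\iint\nu(y,x)\one\{f(x)<f(y)\}\,jF_t(f(y))^{j-1}\dd x\dd y\Bigr],
\end{align*}
which vanishes by Equation~\eqref{eq:blind}. By Equation~\eqref{eq:binom}, the
histogram of $f$ is flat for every $K$. For constant $f$ this is trivial. On
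the other hand, the same integration by parts shows that $(Y,X_1)$ has the
density
\[
\E\bigl[\mu_t(y)\mu_t(x)\bigr]-\E[g(t)]\,\nu(y,x),
\]
which is not symmetric. This proves Theorem~\ref{thm:sharp}(i). Note that $Y$
and $X_1$ have the same marginal distribution, so a comparison of climatologies
would not expose this system either.

\subsection*{Example 3: Scalar ensembles and polynomials of degree $K$}
Let $d=1$. The case $K=2$ is covered by Example~2, so let $K\ge3$. Take
disjoint bounded open intervals $I_0,\ldots,I_{K-1}$ and a nonzero function in
$C_c^\infty(I_0\times\cdots\times I_{K-1})$, and let $g$ be its sum over all
permutations of the arguments. With $e=\one_{I_0}-\one_{I_1}$ and
$x=(x_1,\ldots,x_{K-1})$, put
\[
B(y,x)=e(y)\,g(y,x)\prod_{j=1}^{K-1}(y-x_j),\qquad
\nu=\partial_{x_1}\cdots\partial_{x_{K-1}}B.
\]
Both functions are smooth, compactly supported, nonzero and symmetric in $x$,
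and $\nu$ has integral zero. Every point in the support of $\nu$ has one
coordinate in $I_2$, while $\nu=0$ for $y\in I_2$. Hence $\nu$ is not symmetric
in all $K$ arguments. Adding a small multiple of $\nu$ to the standard normal
density on $\R^K$ thus defines an unreliable ensemble.

Let $f$ be nonconstant and of degree at most $K$. By Equation~\eqref{eq:binom},
its histogram is flat provided that
\[
\iint\nu(y,x)\prod_{i=1}^j\one\{f(x_i)<f(y)\}\dd x\dd y=0,
\qquad j=1,\ldots,K-1.
\]
For $j<K-1$, this follows by integrating over $x_{K-1}$ first. For $j=K-1$, we
use that $\int_{\{f<s\}}h'\dd x=\sum_{f(x)=s}h(x)\sgn f'(x)$ whenever
$h\in C_c^\infty(\R)$ and $s$ is not a critical value of $f$. Applying this in
each $x_i$ and substituting $s=f(y)$, the integral becomes
\[
\int\sum_{y,x_1,\ldots,x_{K-1}\in f^{-1}(s)}
\frac{B(y,x)}{|f'(y)|}\prod_{i=1}^{K-1}\sgn f'(x_i)\dd s.
\]
Only tuples of $K$ distinct points contribute. If there is such a tuple, then
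$f$ has degree $K$ and the tuple lists all roots of $f-s$. With $a$ the leading
coefficient of $f$, we then have $f'(y)=a\prod_i(y-x_i)$, and the summand
equals
\[
a^{-1}e(y)\,g(y,x)\,\sgn f'(y)\prod_{i=1}^{K-1}\sgn f'(x_i).
\]
Apart from the factor $e(y)$, this does not depend on the order of the roots.
If $g(y,x)\ne0$, there is exactly one root in $I_0$ and one in $I_1$, so $e$
sums to zero over the roots. The integrand therefore vanishes, which proves
Theorem~\ref{thm:sharp}(ii).

\section{Conclusions and outlook}
\label{sec:conclusions}

A rank histogram averages over forecast situations, and errors can cancel in
this average. We have shown that they cannot cancel for all observables at
once. If the verification and the members are affinely independent, the cubic
observables already determine the departure from reliability, while the
quadratic ones may miss it entirely. For stationary ergodic data, one randomly
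chosen cubic observable, with auxiliary noise, gives a consistent test at any
lead time. Its asymptotic null distribution is the same $\chi^2$~distribution
as for the ordinary rank histogram.

\subsection*{Outlook and future work}
Our results concern what can be detected, and we make no claim about power in
archives of realistic size. We have not estimated the norm of the kernel
$\omega$ in Equation~\eqref{eq:inv}, which may well grow quickly with $m$. Such
estimates would indicate how the observable and the contrasts should be chosen.
Further, the least sufficient degree is determined here only for $K\le d+1$.
For scalar ensembles with $K\ge3$, it remains open where in the range from
$K+1$ to $2K-1$ it lies.

\appendix

\section{Recovering points from moments}
\label{apx:moments}

In this appendix, we prove Lemma~\ref{lem:factor}. Write
$\Omega=(\R^d)^{m+1}\times C$. Fix $(z,c)\in G\times C^*$, and polynomials
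$\ell_i$ of degree at most $r$ with $\ell_i(z_j)=\delta_{ij}$.

\emph{Step 1: If $(z^n,c^n)$ is any sequence in $\Omega$ with
$T(z^n,c^n)\to T(z,c)$, then a subsequence converges to a permutation of
$(z,c)$.}
We use the classical device of simultaneous diagonalisation. For a polynomial
$u$ of degree at most one, the products $u\ell_i\ell_j$ have degree at most
$2r+1$, so we may define the $(m+1)\times(m+1)$ matrices
\[
M_u^n=\bigl(T(z^n,c^n)(u\ell_i\ell_j)\bigr)_{i,j}
=A_n\diag\bigl(c_k^nu(z_k^n)\bigr)A_n^T,\qquad
A_n=\bigl(\ell_i(z_k^n)\bigr)_{i,k}.
\]
By assumption, $M_u^n\to\diag(c_ku(z_k))$. For $u=1$ the limit is invertible,
so $A_n$ and $\diag(c^n_k)$ are invertible for large $n$. For each coordinate
function $x_a$, $a=1,\ldots,d$, we then have
\[
B_a^n:=M_{x_a}^n(M_1^n)^{-1}=A_n\diag\bigl(x_a(z_k^n)\bigr)A_n^{-1}
\longrightarrow\diag\bigl(x_a(z_k)\bigr).
\]
The matrices $B_1^n,\ldots,B_d^n$ commute, and for every polynomial $p$, of any
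degree,
\[
\sum_kp(z_k^n)=\tr p(B_1^n,\ldots,B_d^n)\longrightarrow\sum_kp(z_k).
\]
The choice $p(x)=|x|^2$ shows that $z^n$ is bounded. The limit $z'$ of a
convergent subsequence satisfies $\sum_kp(z_k')=\sum_kp(z_k)$ for all $p$.
Since polynomials take arbitrary values on a finite set, $z'$ is a permutation
of $z$. After relabelling, $z^n\to z$ along the subsequence. Then $A_n\to I$,
and $\diag(c_k^n)=A_n^{-1}M_1^nA_n^{-T}\to\diag(c_k)$.

\emph{Step 2: The derivative of $T$ at $(z,c)$ is injective.}
If $(\dot z,\dot c)$ lies in its kernel, then
\[
\sum_k\bigl(\dot c_kf(z_k)+c_k\nabla f(z_k)\cdot\dot z_k\bigr)=0
\]
for all $f$ of degree at most $2r+1$. The polynomial
$f(x)=\ell_i(x)^2\,(x-z_i)\cdot\dot z_i$ vanishes at every $z_k$, and its
gradient at $z_k$ is $\delta_{ik}\dot z_i$. Hence $c_i|\dot z_i|^2=0$ for each
$i$, that is, $\dot z=0$. Taking $f=\ell_i$ now gives $\dot c_i=0$.

\emph{Step 3: Construction of $\theta$.}
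By Step~2 and the inverse function theorem, there are a neighbourhood $U$ of
$(z,c)$ and a smooth map $\Lambda$, from an open set containing $T(U)$ into
$\Omega$, such that $\Lambda\circ T$ is the identity on $U$. By Step~1,
$T(z,c)$ has an open neighbourhood $O$ within the domain of $\Lambda$ such that
every point of $T^{-1}(O)$ is a permutation of a point of $U$. Since $T$ and
$\psi$ are symmetric,
\[
\psi\circ\Lambda\circ T=\psi\qquad\text{on }T^{-1}(O).
\]
Cover the compact set $T(\operatorname{supp}\psi)$ with finitely many such sets
$O_a$, with associated maps $\Lambda_a$. Choose $\chi_a\in C_c^\infty(O_a)$
with $\sum_a\chi_a=1$ on $T(\operatorname{supp}\psi)$, and put
$\theta=\sum_a\chi_a\cdot(\psi\circ\Lambda_a)$. Then
$\theta\in C_c^\infty(\Xi)$, and on all of $\Omega$ we have
$\theta\circ T=\psi\sum_a\chi_a\circ T=\psi$. \qed

\section{The null distribution}
\label{apx:clt}

In this appendix, we complete the proof of Theorem~\ref{thm:test}. The limit in
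part~(i) is that of \citet{Bro18}. We derive it by the martingale method of
\citet{Gor69} and check that the limiting covariance is invertible.

Fix $f$, and let $\cG_n$ be generated by $\cF_n$ and the auxiliary noise up to
time $n$. Under hypothesis~\eqref{eq:null}, the numbers in
Equation~\eqref{eq:scores} are exchangeable given $\cG_{n-L}$ and almost surely
distinct. Thus $R(n)$ is uniform given $\cG_{n-L}$, so that
\begin{equation}\label{eq:key}
\E(\bZ(n)\mid\cG_{n-L})=0,\qquad\E\,\bZ(n)\bZ(n)^T=I.
\end{equation}
Let $\cR_n\subset\cG_n$ be generated by the ranks up to time $n$, and put
\[
\mathbf g(n)=\sum_{l=1}^{L-1}\E(\bZ(n+l)\mid\cR_n),\qquad
\mathbf M(n)=\bZ(n)+\mathbf g(n)-\mathbf g(n-1).
\]
Then $\E(\mathbf M(n)\mid\cR_{n-1})=\E(\bZ(n-1+L)\mid\cR_{n-1})=0$, so the
$\mathbf M(n)$ are bounded, stationary and ergodic martingale differences.
Moreover, $\bD_N-N^{-1/2}\sum_{n=1}^N\mathbf M(n)$ is uniformly of order
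$N^{-1/2}$. Normalised sums of square integrable, stationary and ergodic
martingale differences are asymptotically normal \citep{Bil61}. Applying this
to linear combinations, we find that $\bD_N$ is asymptotically normal with mean
zero and covariance
\[
\Upsilon=\lim_{N\to\infty}\E\,\bD_N\bD_N^T
=I+\sum_{l=1}^{L-1}\E\bigl(\bZ(0)\bZ(l)^T+\bZ(l)\bZ(0)^T\bigr),
\]
where we used Equation~\eqref{eq:key}. The ergodic theorem gives
$\Upsilon_N\to\Upsilon$ almost surely.

Conditionally on all points $Q_j(n)$, the ranks are independent, and each takes
every value with positive probability. For $\lambda\ne0$, the variable
$\lambda^T\bZ(0)$ is a nonconstant function of $R(0)$. The law of total
variance thus gives
\[
\lambda^T\Upsilon\lambda\ge
\E\Var\bigl(\lambda^T\bZ(0)\mid Q_0(0),\ldots,Q_{K-1}(0)\bigr)>0.
\]
Hence $|\Upsilon_N|=\Upsilon_N$ for large $N$, and part~(i) follows.

Finally, let primes denote quantities computed from $S'(n)$, with the same
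auxiliary noise. The numbers in Equation~\eqref{eq:scores} depend continuously
on $S(n)$ and are almost surely distinct. The probability that $R(n)$ can be
altered by changing $S(n)$ by less than $\delta$ therefore tends to zero with
$\delta$, and by stationarity it does not depend on $n$. It follows that
$\pi_n:=\P(R'(n)\ne R(n))\to0$. Consequently $\Upsilon_N'-\Upsilon_N$ and
$N^{-1/2}(\bD_N'-\bD_N)$ tend to zero in mean, which proves part~(ii) for
$t_N'$. Under hypothesis~\eqref{eq:null}, Equation~\eqref{eq:key} also holds
for $\bZ'(n)$. The differences $\bZ'(n)-\bZ(n)$ are then centred and
uncorrelated at lags of $L$ or more, so that
\[
\E|\bD_N'-\bD_N|^2\le\frac{2L}N\sum_{n=1}^N\E|\bZ'(n)-\bZ(n)|^2
\le\frac{8LK}N\sum_{n=1}^N\pi_n\longrightarrow0.
\]
This proves part~(i) for $t'_N$. \qed

\begin{thebibliography}{99}

\bibitem[Allen et~al.(2024)]{AZG24}
S.~Allen, J.~Ziegel, and D.~Ginsbourger.
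Assessing the calibration of multivariate probabilistic forecasts.
\emph{Q. J. R. Meteorol. Soc.}, 150:1315--1335, 2024.

\bibitem[Anderson(1996)]{And96}
J.~L. Anderson.
A method for producing and evaluating probabilistic forecasts from ensemble
model integrations. \emph{J. Climate}, 9:1518--1530, 1996.

\bibitem[Bierens(1990)]{Bie90}
H.~J. Bierens.
A consistent conditional moment test of functional form.
\emph{Econometrica}, 58:1443--1458, 1990.

\bibitem[Billingsley(1961)]{Bil61}
P.~Billingsley.
The Lindeberg--L\'evy theorem for martingales.
\emph{Proc. Amer. Math. Soc.}, 12:788--792, 1961.

\bibitem[Br\"ocker(2018)]{Bro18}
J.~Br\"ocker.
Assessing the reliability of ensemble forecasting systems under serial
dependence. arXiv:1804.05770, 2018.

\bibitem[Br\"ocker and Ben~Bouall\`egue(2020)]{BB20}
J.~Br\"ocker and Z.~Ben~Bouall\`egue.
Stratified rank histograms for ensemble forecast verification under serial
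dependence. \emph{Q. J. R. Meteorol. Soc.}, 146:1976--1990, 2020.

\bibitem[Br\"ocker and Kantz(2011)]{BK11}
J.~Br\"ocker and H.~Kantz.
The concept of exchangeability in ensemble forecasting.
\emph{Nonlin. Processes Geophys.}, 18:1--5, 2011.

\bibitem[Cockayne et~al.(2022)]{CGOST22}
J.~Cockayne, M.~M. Graham, C.~J. Oates, T.~J. Sullivan, and O.~Teymur.
Testing whether a learning procedure is calibrated.
\emph{J. Mach. Learn. Res.}, 23(203):1--36, 2022.

\bibitem[Cram\'er and Wold(1936)]{CW36}
H.~Cram\'er and H.~Wold.
Some theorems on distribution functions.
\emph{J. London Math. Soc.}, 11:290--294, 1936.

\bibitem[Dirkson and Buehner(2025)]{DB25}
A.~Dirkson and M.~Buehner.
Are we misdiagnosing ensemble forecast reliability? On the insufficiency of
Spread--Error and rank-based reliability metrics. arXiv:2512.02160, 2025.

\bibitem[Falmagne(1978)]{Fal78}
J.-C. Falmagne.
A representation theorem for finite random scale systems.
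\emph{J. Math. Psych.}, 18:52--72, 1978.

\bibitem[Gneiting and Resin(2023)]{GR23}
T.~Gneiting and J.~Resin.
Regression diagnostics meets forecast evaluation: conditional calibration,
reliability diagrams, and coefficient of determination.
\emph{Electron. J. Stat.}, 17:3226--3286, 2023.

\bibitem[Gneiting et~al.(2008)]{GSGHJ08}
T.~Gneiting, L.~I. Stanberry, E.~P. Grimit, L.~Held, and N.~A. Johnson.
Assessing probabilistic forecasts of multivariate quantities, with an
application to ensemble predictions of surface winds.
\emph{TEST}, 17:211--235, 2008.

\bibitem[Gordin(1969)]{Gor69}
M.~I. Gordin.
The central limit theorem for stationary processes.
\emph{Soviet Math. Dokl.}, 10:1174--1176, 1969.

\bibitem[Hamill(2001)]{Ham01}
T.~M. Hamill.
Interpretation of rank histograms for verifying ensemble forecasts.
\emph{Mon. Weather Rev.}, 129:550--560, 2001.

\bibitem[Harshman(1970)]{Har70}
R.~A. Harshman.
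Foundations of the PARAFAC procedure.
\emph{UCLA Working Papers in Phonetics}, 16:1--84, 1970.

\bibitem[Jolliffe and Primo(2008)]{JP08}
I.~T. Jolliffe and C.~Primo.
Evaluating rank histograms using decompositions of the chi-square test
statistic. \emph{Mon. Weather Rev.}, 136:2133--2139, 2008.

\bibitem[Lemos et~al.(2023)]{LCHP23}
P.~Lemos, A.~Coogan, Y.~Hezaveh, and L.~Perreault-Levasseur.
Sampling-based accuracy testing of posterior estimators for general inference.
In \emph{Proc. 40th Int. Conf. on Machine Learning}, 2023.

\bibitem[Modr\'ak et~al.(2023)]{Mod23}
M.~Modr\'ak, A.~H. Moon, S.~Kim, P.~B\"urkner, N.~Huurre, K.~Faltejskov\'a,
A.~Gelman, and A.~Vehtari.
Simulation-based calibration checking for Bayesian computation: the choice of
test quantities shapes sensitivity. arXiv:2211.02383, 2023.

\bibitem[Siegert et~al.(2012)]{SBK12}
S.~Siegert, J.~Br\"ocker, and H.~Kantz.
Rank histograms of stratified Monte Carlo ensembles.
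\emph{Mon. Weather Rev.}, 140:1558--1571, 2012.

\bibitem[Thorarinsdottir et~al.(2016)]{TSH16}
T.~L. Thorarinsdottir, M.~Scheuerer, and C.~Heinz.
Assessing the calibration of high-dimensional ensemble forecasts using rank
histograms. \emph{J. Comput. Graph. Stat.}, 25:105--122, 2016.

\end{thebibliography}

\end{document}
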